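# The Price of Smoothness and Geometry in Heavy-tailed Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the known guarantees for Differentially Private Stochastic Convex Optimization (DP-SCO) with heavy-tailed data in $\ell_p^d$ space, $1\le p\le2$, can be improved. In the setting of Su, Zhao and Wang, losses are $\beta$-smooth, gradients have variance $\sigma^2$, and the constraint set has diameter $M$. Their bounds grow with the regularity constant $\kappa$ of the space and need a sample size polynomial in $\beta$. We prove two results. (1) With constant probability, the optimal excess risk in the usual parameter regime is $\Theta\big(\sigma M(d\log(1/\delta))^{1/4}/\sqrt{n\epsilon}\big)$. The constants are universal, so neither $\kappa$ nor $\beta$ plays any role. (2) In expectation, $\beta$ cannot be removed, even in one dimension. Every private algorithm needs $\Omega(\epsilon^{-1}\log^*(\beta M/\sigma))$ samples, and an additive term of nearly this size suffices for the optimal rate. Our method also removes the factor $\sqrt\kappa$ from the best known bound for private empirical risk minimization in $\ell_p^d$.

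## 1 Introduction

Most private optimization methods calibrate their noise to a Lipschitz constant. With heavy-tailed data this constant can be far larger than the fluctuation of the gradients, so one would like to pay only for their variance.

Su, Zhao and Wang [26] began the study of this question in $\ell_p^d$ space. Let $\kappa=\min\{\frac1{p-1},2\log d\}$. For $1<p<2$, their Theorem 10 gives excess risk $\tilde O(\kappa^{1/2}d^{1/4}/\sqrt{n\epsilon})$ when $\epsilon=\tilde O(n^{-1/2})$ and $n\gtrsim\beta^2\kappa\sqrt d/\epsilon$. Their Theorem 11 gives a slower rate for general $\epsilon<1$. They note that there may be room for improvement.

Their assumption bounds only the *centered* second moment of the gradient, and only at each *fixed* point. The mean gradient may be of order $\beta M\gg\sigma$, and a sampled gradient may be inaccurate at a point that depends on the sample. It is therefore unclear whether the dependence on $\beta$ comes from the problem or from the method. We answer this question, and the same question for $\kappa$.

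**1.** We give an algorithm whose excess risk is $O(\sigma M(d\log(1/\delta))^{1/4}/\sqrt{n\epsilon})$ with constant probability, for all $1\le p\le2$ and $\epsilon\le1$, once $d\gtrsim\log(1/\delta)$ and $n\epsilon\gtrsim\sqrt{d\log(1/\delta)}$. Neither the bound nor the sample requirement involves $\kappa$ or $\beta$. A lower bound matches it up to a universal constant (Theorems 1, 2 and 4).

**2.** For the expected excess risk, the polynomial requirement in $\beta$ can be lowered to an iterated logarithm and no further. We construct one-dimensional losses on which expected risk $\sigma M$ requires $\Omega(\epsilon^{-1}\log^*(\beta M/\sigma))$ samples. Without privacy, the same losses are learned at rate $\sigma M/\sqrt n$ for every $\beta$. We also give an algorithm that attains the optimal rate in expectation with a nearly matching additive requirement (Theorems 5 and 6).

**3.** For $L$-Lipschitz losses we obtain excess empirical risk $O(LM\sqrt{d\log(1/\delta)}/(n\epsilon))$ uniformly over $1\le p\le2$ (Theorem 3). At $p=1$ this closes a gap of $\sqrt{\log d}$.

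## 2 Related Work

**DP-SCO with heavy-tailed data.** The Euclidean problem is studied in [28, 20, 24], and rates that are optimal up to logarithms appear in [3, 22, 23]. These optimal rates scale with an uncentered moment of the sample Lipschitz constant, which in our setting can be of order $\beta M$. The work closest in technique is Lowy [23]. It builds on [2], filters gradients with FriendlyCore [27], and uses privacy to justify reusing samples, an idea going back to [13]. It treats centered moments for mean estimation, but uncentered ones for optimization. We use these ideas too, but we filter whole gradient trajectories. As a result, nothing in our bound depends on the number of iterations.

**DP-SCO in $\ell_p^d$ space.** The Lipschitz case was initiated in [1, 7]. The best empirical risk bound we know of for general convex losses is $O(LM\sqrt{\kappa d\log(1/\delta)}/(n\epsilon))$ [18], while the lower bound [21] has no $\kappa$. A similar logarithm was removed for linear queries in [12]. Our way of removing it is inspired by the minimax analysis of adversarial bandits [4].

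**Lower bounds and interior points.** Theorem 4 combines standard tools: fingerprinting [10], group privacy as in [25], and rare outliers [6]. The iterated logarithm comes from the private interior point problem [8, 11], and encoding numbers as lengths of common prefixes is an idea from [8]. Correlated sampling was used for private learning in [17]. What is new in Section 5 is the pair of reductions between interior points and expected risk.

| Method | Space | Guarantee | Excess risk | Sample requirement due to $\beta$ |
|---|---|---|---|---|
| [26], $\epsilon=\tilde O(n^{-1/2})$ | $1<p<2$ | probability | $\tilde O(\kappa^{1/2}d^{1/4}/\sqrt{n\epsilon})$ | $\beta^2\kappa\sqrt d/\epsilon$ |
| [26] | $1<p<2$ | probability | $\tilde O(\kappa^{2/3}d^{1/6}/(n\epsilon)^{1/3})$ | $\beta^3\kappa^2\sqrt d/\epsilon$ |
| [3, 23] | $p=2$ | probability | $\tilde O(\beta d^{1/4}/\sqrt{n\epsilon})$ | none |
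| **This paper** | $1\le p\le2$ | probability | $\Theta(d^{1/4}/\sqrt{n\epsilon})$ | none |
| **This paper** | $1\le p\le2$ | expectation | $\Theta(d^{1/4}/\sqrt{n\epsilon})$ | $\tilde\Theta(\log^*\beta/\epsilon)$ |

*Table 1: Results for $\sigma=M=1$ and large $\beta$. Dependence on $\delta$ is omitted.*

## 3 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta<1$, $1\le p\le2$ and $\frac1p+\frac1q=1$. The letters $c,C$ denote universal positive constants, and $\log^*$ is the iterated logarithm. We write
$$\lambda=\log\frac2\delta,\qquad \Gamma=\frac{\sqrt{d\lambda}+\lambda}{n\epsilon}.$$

**Definition 1 (Differential privacy).** Distributions $P,P'$ are $(\epsilon,\delta)$-close if $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$, and vice versa. An algorithm is $(\epsilon,\delta)$-DP if its output distributions are $(\epsilon,\delta)$-close on any two datasets that differ in one entry.

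We use basic composition, group privacy and the exponential mechanism [14], together with the following facts.

**Lemma 1.**

(a) [9] If the Rényi divergences of every order $\alpha>1$ between $P$ and $P'$ are at most $\alpha\rho$, then $P,P'$ are $(\rho+2\sqrt{\rho\lambda},\delta/2)$-close.

(b) [16] Adding noise with density proportional to $e^{-\epsilon|z|/\Delta}$ on $[-A,A]$ to a real query of sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $A\ge\frac\Delta\epsilon\log(1+\frac{e^\epsilon-1}{2\delta})$.

(c) [5] Running an $(\epsilon,\delta)$-DP algorithm on a uniformly random fraction $\phi$ of the data is $(\log(1+\phi(e^\epsilon-1)),\phi\delta)$-DP.

**Definition 2 (DP-SCO).** Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with $\ell_p$-diameter $M>0$. Given $n$ i.i.d. samples, the task is to privately minimize $\mathcal L(w)=\mathbb E\,\ell(w,x)$ over $\mathcal C$. We let $\theta^*$ be a minimizer and write $\mathrm{err}(w)=\mathcal L(w)-\mathcal L(\theta^*)$.

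**Assumption 1** (Assumption 4 of [26]). Each $\ell(\cdot,x)$ is convex and $\beta$-smooth with respect to $\|\cdot\|_p$. For a known $\sigma>0$ and all $w\in\mathcal C$, we have $\mathbb E\|\nabla\ell(w,x)-\nabla\mathcal L(w)\|_q^2\le\sigma^2$.

**Assumption 2.** For a known $\Lambda\ge2\sigma$, which may be arbitrarily large, $\mathbb E\sup_{w\in\mathcal C}\|\nabla\ell(w,x)\|_q^2\le\Lambda^2$.

If $\|\nabla\mathcal L\|_q\le\beta M$ somewhere on $\mathcal C$, then Assumption 1 implies Assumption 2 with $\Lambda=2\sigma+2\beta M$. This is the situation for which the truncation step of [26] is designed. Our lower bounds satisfy both assumptions with this $\Lambda$. Our upper bounds allow any $\Lambda$, and need only differentiability in place of smoothness.

Note that $\mathrm{err}\le\Lambda M$ on $\mathcal C$. Also, integrating the gradient along a segment gives, for fixed $w,w'\in\mathcal C$,
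$$\mathrm{Var}\big(\ell(w,x)-\ell(w',x)\big)\le\sigma^2M^2.\tag{1}$$

**Definition 3 (Interior point).** Given $y_1,\dots,y_k\in[N]$, the task is to output $y\in[N]$ with $\min_iy_i\le y\le\max_iy_i$.

**Lemma 2.**

(a) [8] A $(\frac15,\frac1{50k^2})$-DP algorithm that finds an interior point with probability at least $3/4$ on every input needs $k\ge c\log^*N$.

(b) [11] There is an $(\epsilon,\delta)$-DP algorithm with failure probability at most $\delta'$ and $k=O\big(\epsilon^{-1}\log^*N\cdot\log^2\frac{2\log^*N}{\delta\delta'}\big)$.

**Lemma 3 (Correlated sampling [19]).** For a finite set $V$, there is a random map $S$ from distributions on $V$ to $V$ such that $S(Q)\sim Q$ and $\Pr[S(Q)\ne S(Q')]\le2\,\mathrm{TV}(Q,Q')$ for all $Q,Q'$.

## 4 DP-SCO with Guarantees in Probability

### 4.1 Upper Bound

By translating and rescaling, assume $0\in\mathcal C$ and $M=1$. Our algorithm is a noisy mirror descent with two changes.

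The first change removes $\kappa$. A large coordinate of the iterate is more sensitive to noise, but few coordinates can be large, so we can afford to measure those more accurately. Let $a=d^{-1/p}$ and define
$$u_j(w)=\frac{|w_j|+a}2,\qquad \|g\|_w^2=\sum_ju_j(w)^{2-p}g_j^2,\qquad \Psi(w)=\frac1d\sum_j\Big(\frac{|w_j|}a-\log\Big(1+\frac{|w_j|}a\Big)\Big).$$
For $w\in\mathcal C$, the triangle and Hölder inequalities give
$$\sum_ju_j(w)^p\le1,\qquad\|g\|_w\le\|g\|_q,\qquad0\le\Psi(w)\le\frac{\|w\|_1}{da}\le1.\tag{2}$$
We write $D_\Psi$ for the Bregman divergence of $\Psi$.

The second change removes $\beta$. We never truncate a gradient. Instead, we split the data into blocks and weight each block by the number of blocks whose gradients have stayed close to its own along the whole path so far.

> **Algorithm 1: Trajectory-Filtered Mirror Descent**
>
> 1. Let $B$ be the largest even integer at most $\min\{n,110(\sqrt{d\lambda}+\lambda)/\epsilon\}$. Set $m=\lfloor n/B\rfloor$, $\tau=800\sigma/\sqrt m$ and $s=512\tau\sqrt\lambda/(B\epsilon)$.
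> 2. Choose $T\ge576d\Lambda^2/s^2$ with $2dTe^{-T/(128d)}\le s/\Lambda$. Set $\eta=1/(Ts\sqrt d)$ and $w_1=0$.
> 3. Form $B$ disjoint blocks of $m$ samples. Let $g_b(w)$ be the average gradient of block $b$.
> 4. For $t=1,\dots,T$:
>    - Let $\rho_t(b,c)=\big(\frac1T\sum_{i\le t}\|g_b(w_i)-g_c(w_i)\|_{w_i}^2\big)^{1/2}$.
>    - Let $\omega_t(b)=(|\{c:\rho_t(b,c)\le\tau\}|-B/2)_+$ and $W_t=\sum_b\omega_t(b)$.
>    - Let $\bar g_t=\sum_b\omega_t(b)g_b(w_t)/W_t$, or $\bar g_t=0$ if $W_t=0$.
>    - Draw $\xi_t\sim\mathcal N(0,I_d)$. Set $\zeta_{t,j}=s\sqrt T\,u_j(w_t)^{p/2-1}\xi_{t,j}$ and $y_t=\bar g_t+\zeta_t$.
>    - Let $w_{t+1}=\arg\min_{w\in\mathcal C}\{\eta\langle y_t,w\rangle+D_\Psi(w,w_t)\}$.
> 5. Draw $z$ with density proportional to $e^{-\epsilon|z|/(4B)}$ on $[-B^2/25,B^2/25]$. Return $\hat w=\frac1T\sum_{t\le T}w_t$ if $W_T+z\ge0.3B^2$, and $\perp$ otherwise.

**Theorem 1.** If $n\ge110\lambda/\epsilon$, then Algorithm 1 is $(\epsilon,\delta)$-DP.

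**Theorem 2.** Suppose Assumptions 1 and 2 hold and $n\ge110\lambda/\epsilon$. Then Algorithm 1 satisfies
$$\Pr[\hat w=\perp]\le\frac1{20},\qquad\mathbb E\big[\mathrm{err}(\hat w)\mathbf 1_{\hat w\ne\perp}\big]\le C\sigma M(\sqrt\Gamma+\Gamma).$$
Moreover, let $0<\delta'<1$ and $R=\lceil\log(3/\delta')\rceil$. If $n\ge CR\lambda/\epsilon$, there is an $(\epsilon,\delta)$-DP algorithm with $\mathrm{err}\le C\sigma M(\sqrt{R\Gamma}+R\Gamma)$ with probability at least $1-\delta'$.

**Remark 1.** The parameters $\beta$ and $\Lambda$ affect only the running time. For $2<p\le\infty$, the case $p=2$ applies with Euclidean diameter at most $d^{1/2-1/p}M$. When $\Gamma\le1$ this gives $\tilde O(\sigma Md^{3/4-1/p}/\sqrt{n\epsilon})$, compared with the term $d^{3/2-1/(2p)}/\sqrt{n\epsilon}$ in Theorem 12 of [26]. We do not claim optimality for $p>2$.

The first change alone gives the following bound, which matches the lower bound of [21].

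**Theorem 3.** For convex losses that are $L$-Lipschitz with respect to $\|\cdot\|_p$, there is an $(\epsilon,\delta)$-DP algorithm with expected excess empirical risk at most $CLM\sqrt{d\lambda}/(n\epsilon)$.

### 4.2 Lower Bound

The rate in Theorem 2 is optimal up to a universal constant for every $p\in[1,2]$, already for linear losses.

**Theorem 4.** Suppose $d\ge1600\lambda$, $n\ge40\lambda/\epsilon$ and $\delta\le10^{-4}n^{-2}$. Let $\mathcal C$ be an axis-parallel cube of $\ell_p$-diameter $M$. For every $(\epsilon,\delta)$-DP algorithm, there is a distribution of linear losses with $\mathbb E\|\nabla\ell\|_q^2\le\sigma^2$ on which
$$\Pr\big[\mathrm{err}\ge c\,\sigma M\min\{1,\sqrt\Gamma\}\big]\ge\frac14.$$

## 5 DP-SCO with Guarantees in Expectation

### 5.1 Lower Bound

Algorithm 1 sometimes returns $\perp$, and a default answer on that event may cost $\beta M^2$. We now show that no private algorithm can avoid this difficulty.

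The example is a sum of squared distances to nested intervals, with rapidly decreasing coefficients. Two losses that share their first $j$ intervals have gradients that are close, relative to the $j$-th coefficient. Hence every dataset sharing $j$ intervals is likely enough, under some admissible distribution, that missing the $j$-th interval would ruin the expected risk. The algorithm must therefore recover the common prefix of *every* dataset, and this is as hard as finding an interior point.

**Theorem 5.** Let $\mathcal C$ be any compact convex set of diameter $M$, in any dimension, and let $K=\beta M/\sigma$. Suppose an $(\epsilon,\delta)$-DP algorithm on $n$ samples has $\mathbb E\,\mathrm{err}\le R\sigma M$, where $R\ge1$, whenever Assumptions 1 and 2 hold with $\Lambda=2\sigma+2\beta M$. If
$$K\ge\big(160\cdot400^N(4n)^nR\big)^{(2n)^N},\tag{3}$$
then there is an $(\epsilon,\delta)$-DP algorithm that finds an interior point of $n$ elements of $[N]$ with probability at least $3/4$. Consequently, for $\delta\le10^{-4}n^{-2}$:

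(a) For each $n$ there is $c_n>0$ such that, for all large $K$, every $(\epsilon,\delta)$-DP algorithm has worst-case expected excess risk at least $\sigma MK^{c_n}$.

(b) For $K\ge K_0(\epsilon)$, expected excess risk at most $\sigma M$ requires $n\ge c\,\epsilon^{-1}\log^*K$.

**Remark 2.** This obstruction is caused by privacy. When $d=1$, the minimizer of the empirical risk $\hat{\mathcal L}$ has excess risk at most $\int_{\mathcal C}|\hat{\mathcal L}'-\mathcal L'|$. The expectation of this integral is at most $\sigma M/\sqrt n$ for every $\beta$.

### 5.2 Upper Bound

Interior points also suffice. When repeated runs of Algorithm 1 all return $\perp$, we use a fallback. Each sample writes down a word of approximate minimizers of its own loss, ordered from coarse to fine. Shared randomness makes these words agree on a long prefix. Two interior point computations then recover a prefix and a length up to which it can be trusted.

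**Theorem 6.** Suppose Assumptions 1 and 2 hold and $\delta\le1/n$. Let $\chi=\log^*(d\Lambda/\sigma)$. If
$$n\ge\frac C\epsilon\Big(\sqrt{d\lambda}+\chi\log^2\frac{2\chi}\delta\Big),$$
then there is an $(\epsilon,\delta)$-DP algorithm that always outputs a point of $\mathcal C$ and satisfies $\mathbb E\,\mathrm{err}\le C\sigma M\sqrt\Gamma$.

**Remark 3.** The rate matches Theorem 4. For $\Lambda=2\sigma+2\beta M$ and $K\ge d$, the second term of the sample requirement matches Theorem 5(b) up to the factor $\log^2(2\chi/\delta)$. This is the gap between the two parts of Lemma 2. We do not claim that the fallback is computationally efficient.

## References

[1] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.

[2] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. AISTATS 2024.

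[3] H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS 2024.

[4] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[5] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS 2018.

[6] R. F. Barber, J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

[7] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT 2021.

[8] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[9] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

[10] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

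[11] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[12] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[15] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[16] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[17] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.

[18] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. SODA 2023.

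[19] T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. STOC 2007.

[20] G. Kamath, X. Liu, H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML 2022.

[21] D. Liu, Z. Lu. Lower bounds for differentially private ERM: Unconstrained and non-Euclidean. arXiv:2105.13637.

[22] A. Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

[23] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

[24] A. Lowy, M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. ALT 2023.

[25] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[26] J. Su, C. Zhao, D. Wang. Differentially private stochastic convex optimization in (non)-Euclidean space revisited. UAI 2023.

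[27] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML 2022.

[28] D. Wang, H. Xiao, S. Devadas, J. Xu. On differentially private stochastic convex optimization with heavy-tailed data. ICML 2020.

## A Omitted Proofs in Section 4

### A.1 Proof of Theorem 1

Algorithm 1 makes sense for any collection of $B$ vector fields $g_b$. Note that $B\ge100\lambda/\epsilon\ge16$. Each $\rho_t$ is a pseudometric and is nondecreasing in $t$, so $W_t$ is nonincreasing.

Fix two collections that differ in one field. Evaluate both along the same path $w_1,w_2,\dots$, using primes for the second. Index all $B+1$ fields together, giving a field weight zero in a collection that does not contain it.

Then $|\omega_t(b)-\omega_t'(b)|\le e_b$, where $e_b=1$ for the $B-1$ shared fields and $e_b=B/2$ for the other two. In particular, $|W_t-W_t'|\le\sum_be_b\le2B$. Let $\nu$ be the first $t\le T$ with $\min\{W_t,W_t'\}<B^2/8$, or $\nu=T$ if there is none.

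**Lemma 4.** Let $P,P'$ be the laws of $(w_1,\dots,w_\nu)$ in the two runs. For all $\alpha>1$, their Rényi divergence of order $\alpha$ is at most $\alpha\epsilon^2/(32\lambda)$.

*Proof.* For $t<\nu$, antisymmetry gives $\sum_{b,c}\omega_t'(b)\omega_t'(c)(g_b-g_c)=0$. Hence
$$\bar g_t-\bar g_t'=\sum_{b,c}\frac{(\omega_t(b)-\omega_t'(b))\,\omega_t'(c)}{W_tW_t'}\big(g_b(w_t)-g_c(w_t)\big).$$
The coefficient of the pair $(b,c)$ is at most $32e_b/B^3$ in absolute value, and only $B$ values of $c$ occur.

Suppose this coefficient is nonzero at time $t$. Then each of $b,c$ has positive weight in some collection, so each is within $\rho_t$-distance $\tau$ of at least $B/2$ of the $B-1$ shared fields. These two sets intersect, so $\rho_t(b,c)\le2\tau$. Apply this at the last such time for each pair. Minkowski's inequality then gives, on every path,
$$\Big(\frac1T\sum_{t<\nu}\|\bar g_t-\bar g_t'\|_{w_t}^2\Big)^{1/2}\le B\cdot2\tau\sum_b\frac{32e_b}{B^3}\le\frac{128\tau}B=\frac{s\epsilon}{4\sqrt\lambda}.\tag{4}$$

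The rest is the argument behind Rényi filters [15]. Given the past, $y_t$ is Gaussian in both runs, with the same covariance. The squared Mahalanobis distance between the means is $m_t=\|\bar g_t-\bar g_t'\|_{w_t}^2/(Ts^2)$. Let $r_t$ be the corresponding likelihood ratio.

The event $\{t<\nu\}$ is determined before $y_t$ is drawn. Therefore $\prod_{t<\nu}r_t^\alpha e^{-\alpha(\alpha-1)m_t/2}$ has mean one in the second run. By (4), $\sum_{t<\nu}m_t\le\epsilon^2/(16\lambda)$. This proves the bound for $(y_t)_{t<\nu}$, which determines the stopped path. ∎

By Lemma 1(a), $P$ and $P'$ are $(\epsilon/2,\delta/2)$-close. Now condition on the stopped path.

- If $\min\{W_\nu,W_\nu'\}<B^2/8$, both totals are below $B^2/8+2B\le B^2/4$. Both runs then return $\perp$ with certainty.
- Otherwise the path is complete, and the output is a function of the path and of $W_T+z$. By Lemma 1(b), the two laws of $W_T+z$ are $(\epsilon/2,\delta/2)$-close, because $B^2/25\ge4B\lambda/\epsilon$.

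Basic composition finishes the proof. ∎

### A.2 Proof of Theorem 2

We first bound the regret. Let $\mathcal E_1$ be the event that $\frac1T\sum_t\|\bar g_t\|_{w_t}^2\le9\Lambda^2$. Let $\mathcal E_2$ be the event that $|\xi_{t,j}|\le\frac18\sqrt{T/d}$ for all $t,j$. By the choice of $T$, $\Pr[\mathcal E_2^c]\le s/\Lambda$.

**Lemma 5.** For any rule that chooses $\bar g_t$ before $\xi_t$ is drawn, and any $\theta\in\mathcal C$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\Big(\frac1T\sum_t\langle\bar g_t,w_t-\theta\rangle\Big)_+\Big]\le11s\sqrt d.$$

*Proof.* Optimality of $w_{t+1}$ gives
$$\eta\langle y_t,w_t-\theta\rangle\le D_\Psi(\theta,w_t)-D_\Psi(\theta,w_{t+1})+\big[\eta\langle y_t,w_t-w_{t+1}\rangle-D_\Psi(w_{t+1},w_t)\big].$$
Write $u_j=u_j(w_t)$, $x_j=|w_{t+1,j}-w_{t,j}|/(2u_j)$ and $h_j=2d\eta u_j|y_{t,j}|$. The Hessian of $\Psi$ is diagonal with entries $1/(d(a+|w_j|)^2)$. Integrating twice gives
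$$D_\Psi(w_{t+1},w_t)\ge\frac1d\sum_j\big(x_j-\log(1+x_j)\big).$$

On $\mathcal E_1\cap\mathcal E_2$ we have $u_j|\bar g_{t,j}|\le\|\bar g_t\|_{w_t}\le3\Lambda\sqrt T$. Hence $h_j\le2\sqrt{d/T}\,(3\Lambda/s+|\xi_{t,j}|)\le\frac12$. For $0\le h\le\frac12$,
$$\sup_{x\ge0}\{hx-x+\log(1+x)\}=-h-\log(1-h)\le h^2.$$
So the bracketed term is at most
$$\frac1d\sum_jh_j^2\le8d\eta^2\Big(\|\bar g_t\|_{w_t}^2+Ts^2\sum_ju_j^p\xi_{t,j}^2\Big).$$

Sum over $t$ and use $D_\Psi(\theta,0)=\Psi(\theta)\le1$. On $\mathcal E_1\cap\mathcal E_2$,
$$\frac1T\sum_t\langle\bar g_t,w_t-\theta\rangle\le\frac1{\eta T}+72d\eta\Lambda^2+8d\eta s^2\sum_{t,j}u_j(w_t)^p\xi_{t,j}^2+\Big|\frac1T\sum_t\langle\zeta_t,w_t-\theta\rangle\Big|.$$
The first term equals $s\sqrt d$, and the second is at most $s/8$. By (2), the third has mean at most $8s\sqrt d$. The last sum is a martingale. Since $u_j^{p-2}\le2d$ and $\|w_t-\theta\|_2\le1$, the last term has second moment at most $2ds^2$. Adding these bounds proves the lemma. ∎

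**Accuracy of the blocks along the path.** Let $\mu$ be the first $t\le T$ with $W_t<B^2/4$, or $\mu=T$ if there is none. With $v_b=g_b-\nabla\mathcal L$, define
$$Z_b^2=\frac1T\sum_{t\le\mu}\Big(\|v_b(w_t)\|_{w_t}^2+\langle v_b(w_t),w_t-\theta^*\rangle^2\Big),\qquad\bar Z=\frac1B\sum_bZ_b.$$
At a fixed point $w$, both summands are quadratic forms bounded by $\|\cdot\|_q^2$, evaluated at an average of $m$ independent centered vectors. Each therefore has mean at most $\sigma^2/m$.

Fix the data, and apply Lemma 4 with $g_b$ replaced by $\nabla\mathcal L$ in the second collection. Since $\mu\le\nu$, the variable $Z_b$ is a function of the stopped path. The case $\alpha=2$ gives $\mathbb E_{P'}(dP/dP')^2\le2$. By Cauchy–Schwarz, $\mathbb E_PZ_b\le(2\,\mathbb E_{P'}Z_b^2)^{1/2}$.

In the second run the entire path is independent of block $b$. Extending the sum to all $t\le T$ and averaging over the data, we obtain
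$$\mathbb EZ_b\le2\sigma/\sqrt m.\tag{5}$$

**Probability of $\perp$.** By (5), $\bar Z\le\tau/20$ with probability at least $19/20$. On this event at least $0.9B$ blocks have $Z_b\le\tau/2$, and these blocks are pairwise within $\rho_\mu$-distance $\tau$. Thus $W_\mu\ge0.9B\cdot0.4B=0.36B^2$. It follows that $\mu=T$ and the final test passes.

**Excess risk.** Whenever the test passes, $W_T\ge0.26B^2$. Then $\mu=T$, and $\omega_t(b)/W_t\le2/B$ for all $t$ and $b$. By convexity and Minkowski's inequality,
$$\mathrm{err}(\hat w)\le\frac1T\sum_t\langle\bar g_t,w_t-\theta^*\rangle+2\bar Z,\qquad\Big(\frac1T\sum_t\|\bar g_t\|_{w_t}^2\Big)^{1/2}\le\Lambda+2\bar Z.$$
If the test passes and $\mathcal E_1$ fails, then $\mathrm{err}(\hat w)\le\Lambda<\bar Z$. The event $\mathcal E_2^c$ contributes at most $s$ to the expectation. With Lemma 5,
$$\mathbb E[\mathrm{err}(\hat w)\mathbf 1_{\hat w\ne\perp}]\le12s\sqrt d+3\,\mathbb E\bar Z\le C\sigma\sqrt{\frac Bn}\Big(1+\frac{\sqrt{d\lambda}}{B\epsilon}\Big)\le C\sigma(\sqrt\Gamma+\Gamma).$$

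**High probability.** Run Algorithm 1 on $R$ disjoint parts of half the data, replacing $\perp$ by $0$. By Markov's inequality, each candidate has $\mathrm{err}\le C\sigma(\sqrt{R\Gamma}+R\Gamma)$ with probability at least $0.9$. So some candidate does, except with probability $\delta'/3$.

Split the other half into $B'=\lceil CR/\epsilon\rceil$ blocks of equal size $m'$, and let $r=4\sigma/\sqrt{m'}$. Use (1), Chebyshev's inequality and Hoeffding's inequality. Except with probability $\delta'/3$, every pairwise risk difference is estimated to within $r$ by at least $7B'/8$ blocks.

Score a candidate by the maximum, over its rivals, of the number of blocks on which it loses to that rival by more than $r$. This score has sensitivity one. The best candidate scores at most $B'/8$, and any candidate worse by more than $2r$ scores at least $7B'/8$. The exponential mechanism avoids all such candidates, except with probability $Re^{-3\epsilon B'/8}\le\delta'/3$.

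Finally, $r\le C\sigma\sqrt{R\Gamma}$. Each sample enters only one private computation, so the procedure is $(\epsilon,\delta)$-DP. ∎

### A.3 Proof of Theorem 3

Run the mirror descent with $\bar g_t$ equal to the average subgradient at $w_t$. Take $\Lambda=L$ and $s=8L\sqrt\lambda/(n\epsilon)$, and omit the final test. By (2), on neighboring datasets $\|\bar g_t-\bar g_t'\|_{w_t}\le2L/n=s\epsilon/(4\sqrt\lambda)$. Privacy follows from the argument after (4). The event $\mathcal E_1$ always holds, so Lemma 5 and the bound on $\Pr[\mathcal E_2^c]$ give expected excess empirical risk at most $12s\sqrt d$. ∎

### A.4 Proof of Theorem 4

Take $\sigma=M=1$, and write the points of $\mathcal C$ as $w=\frac a2\theta$ with $\theta\in[-1,1]^d$. Set
$$r=\Big\lfloor\frac1{40}\min\Big\{\sqrt{\frac d\lambda},\frac{n\epsilon}\lambda\Big\}\Big\rfloor\ge1,\qquad h=\frac\lambda{10\epsilon},\qquad\gamma=\frac{e^{-11}rh}n.$$
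Then $c\min\{1,\Gamma\}\le\gamma\le1$.

Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $z_1,\dots,z_r\in\{\pm1\}^d$ independently, with independent coordinates and mean $\mu$. Let $\bar z$ be their average. A sample $x$ equals a uniformly chosen $z_i$ with probability $\gamma$, and equals $0$ otherwise. The loss is $\ell(w,x)=-\gamma^{-1/2}d^{-1/q}\langle w,x\rangle$. Then $\mathbb E\|\nabla\ell\|_q^2=1$ and
$$\mathrm{err}=\frac{\sqrt\gamma}{2d}\big(\|\bar z\|_1-\langle\theta,\bar z\rangle\big).$$

Suppose that, for every $z$, the output $\theta$ has $\mathrm{err}\le\sqrt\gamma/20$ with probability at least $3/4$. Since $\mathbb E\|\bar z\|_1\ge d/2$,
$$\mathbb E\langle\theta,\bar z\rangle\ge\tfrac12\mathbb E\|\bar z\|_1-\tfrac d{10}\ge0.15d.$$
Let $S_i=\langle\theta,z_i-\mu\rangle$. We have $\mathbb E[\mu\mid z]=\frac r{r+2}\bar z$, and $\theta$ is independent of $\mu$ given $z$. Therefore
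$$\sum_i\mathbb ES_i=\frac{2r}{r+2}\,\mathbb E\langle\theta,\bar z\rangle\ge0.1d.\tag{6}$$

Now replace $z_i$ in the data by a fresh copy, drawn independently given $\mu$, and let $\theta'$ be the resulting output. By Hoeffding's inequality, $\Pr[\langle\theta',z_i-\mu\rangle>\sqrt{2d\lambda}]\le\delta$.

The number of samples that chose index $i$ is binomial with mean $e^{-11}h$. It reaches $h$ with probability at most $e^{-10h}\le\delta$. Group privacy then gives
$$\Pr[S_i>\sqrt{2d\lambda}]\le\delta+e^{\lambda/10}(1+h)\delta.$$
Using $S_i\le2d$ and $r(2+h)\le3n$, we get
$$\sum_i\mathbb ES_i\le r\sqrt{2d\lambda}+6dn(2/\delta)^{1/10}\delta<0.04d.$$
This contradicts (6). ∎

## B Omitted Proofs in Section 5

Throughout this appendix we rescale so that $\sigma=M=1$.

### B.1 Proof of Theorem 5

Choose a norm-one linear functional that attains the diameter of $\mathcal C$. After a shift, it maps $\mathcal C$ onto $[0,1]$. Composing losses with this map preserves both assumptions, so it suffices to treat $\mathcal C=[0,1]$.

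**The losses.** For a word $x\in\{0,\dots,9\}^N$, let $I_j(x)$ be the closed interval of length $20^{-j}$ with left endpoint $\sum_{i\le j}2x_i20^{-i}$. These intervals are nested, and distinct intervals of level $j$ are at distance at least $20^{-j}$. Say that $w$ *hits* $I_j(x)$ if $\mathrm{dist}(w,I_j(x))<20^{-j}/2$. A point hits at most one interval of each level.

Let $A=160\cdot400^N(4n)^nR$, $L_{N+1}=1$ and $L_j=AL_{j+1}^{2n}$. Define
$$\ell(w,x)=\sum_{j=1}^N\frac{L_j}2\,\mathrm{dist}(w,I_j(x))^2.$$
This loss is convex. Its smoothness constant and its Lipschitz constant on $[0,1]$ are both at most $2L_1\le A^{(2n)^N}\le K$. If $x$ and $x'$ share their first $j$ digits, then
$$|\ell'(w,x)-\ell'(w,x')|\le\sum_{j<i\le N}L_i\le2L_{j+1}\quad\text{for all }w\in[0,1].\tag{7}$$

**Claim.** If all words of a dataset $D$ share their first $j$ digits, then the output on $D$ hits their common interval $I_j$ with probability at least $9/10$.

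Let $x^1$ be the first word of $D$, and let $\phi=1/(4L_{j+1}^2)$. Consider the distribution that returns $x^1$ with probability $1-\phi$, and a uniformly chosen entry of $D$ otherwise. By (7), its gradient variance is at most $\phi(2L_{j+1})^2=1$. So it satisfies both assumptions. A sample of size $n$ from it equals $D$ with probability at least $(\phi/n)^n$.

On $I_N(x^1)$, the population risk is at most $\phi L_{j+1}\le1$. At a point that misses $I_j$, it is at least $L_j400^{-N}/8$. A miss therefore has excess risk at least $L_j400^{-N}/16$. The assumed guarantee gives
$$R\ge(4nL_{j+1}^2)^{-n}\cdot\Pr[\text{miss}\mid D]\cdot\frac{L_j}{16\cdot400^N}=10R\,\Pr[\text{miss}\mid D],$$
which proves the claim.

**The reduction.** Given $y_1,\dots,y_n\in[N]$, draw a uniformly random word $\pi$. Let the $i$-th sample consist of the first $y_i$ digits of $\pi$, followed by zeros. Run the algorithm to get $w$. Output the largest $j$ such that $w$ hits $I_j(\pi)$, or $1$ if there is none. For each $\pi$, neighboring inputs give neighboring datasets, so this procedure is $(\epsilon,\delta)$-DP.

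By the claim, the output is at least $\min_iy_i$ with probability at least $9/10$. Let $y=\max_iy_i$. The digits of $\pi$ after position $y$ are independent of $w$ and the earlier digits. So for $j>y$, the point $w$ hits $I_j(\pi)$ with probability at most $10^{-(j-y)}$. The total failure probability is at most $\frac1{10}+\frac19<\frac14$.

**Consequences.** Let $r=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $n_0=\lceil n/r\rceil$. Repeating each input at most $r$ times gives a $(1,er\delta)$-DP interior point algorithm on $n_0$ inputs. Run it on a random tenth of $10n_0$ inputs. By Lemma 1(c), the result is $(\frac15,er\delta/10)$-DP, and it still finds an interior point.

Since $rn_0^2\le4n^2$ and $\delta\le10^{-4}n^{-2}$, Lemma 2(a) applies. Thus (3) implies
$$\log^*N\le C(1+n\epsilon).\tag{8}$$

For (a), fix $N$ with $\log^*N>C(1+n)$. Take $c_n=\frac12(2n)^{-N}$ and $R=K^{c_n}$. Then (3) holds for all large $K$, which contradicts (8).

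For (b), we may assume $n\le\epsilon^{-1}\log^*K$. Take $R=1$ and $N=\lfloor\log\log\log K\rfloor$. The double logarithm of the right side of (3) is $O(N\log(2n))=o(\log\log K)$, so (3) holds for $K\ge K_0(\epsilon)$. Since $\log^*N\ge\log^*K-O(1)$, inequality (8) gives the result. ∎

### B.2 Proof of Theorem 6

Assume $0\in\mathcal C$. Let $V\subset\mathcal C$ be a $(1/\Lambda)$-net in $\ell_p$ with $|V|\le(3\Lambda)^d$. Set $J=\lceil\log_2\Lambda\rceil$ and $N=\lceil(3\Lambda)^{dJ}\rceil$, so that $\log^*N\le\chi+O(1)$.

**An interior point algorithm that never fails.** Take the algorithm of Lemma 2(b) with privacy $(\epsilon,\delta/2)$ and failure probability $\delta/8$. Clamp its output to the range of its input. This changes each output law by at most $\delta/8$ in total variation. Since $\delta/2+(1+e^\epsilon)\delta/8\le\delta$, the resulting algorithm $\mathsf{IP}$ is $(\epsilon,\delta)$-DP. It always succeeds, and uses $k=O(\epsilon^{-1}\chi\log^2(2\chi/\delta))$ inputs.

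**Words.** For a convex function $f$ and $j\in[J]$, run $T'=\lceil\Lambda^2\rceil$ steps of Euclidean projected gradient descent on $f$ over $\mathcal C$. Start at $0$, use step size $\eta_j=1/(2^jdT')$, and add noise $\mathcal N(0,4^jdT'I_d)$ to each gradient. Let $Q_j(f)$ be the law of the average iterate, rounded to $V$.

Using public maps $S_1,\dots,S_J$ from Lemma 3, set $v_j(f)=S_j(Q_j(f))$. The *word* of $f$ is $(v_J(f),\dots,v_1(f))$. We order words lexicographically.

Let $f=\ell(\cdot,x)$ be a random loss. Recall that $\|\cdot\|_2^2\le d\|\cdot\|_q^2$ and that $\mathcal C$ has Euclidean diameter at most one. The standard bound for stochastic gradient descent, plus the rounding error, gives
$$\mathbb E\big[f(v_j(f))-\min_{\mathcal C}f\big]\le\frac1{2\eta_jT'}+\frac{\eta_j}2(d\Lambda^2+4^jd^2T')+1\le2^{j+1}d.\tag{9}$$

The iterates of the run on $\mathcal L$ are independent of $x$. So the chain rule for relative entropy and Assumption 1 give $\mathbb E\,\mathrm{KL}(Q_j(\mathcal L)\,\|\,Q_j(f))\le4^{-j}/2$. By Pinsker's inequality and Lemma 3,
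$$\Pr[v_j(f)\ne v_j(\mathcal L)]\le2^{-j}.\tag{10}$$

**One round.** A round uses fresh maps $S_j$ and two fresh groups of $k$ samples.

1. Apply $\mathsf{IP}$ to the words of the first group, obtaining a word $\hat v$.
2. For each loss $f_i$ in the second group, let $y_i$ be the least $j\in[J+1]$ such that $v_{j'}(f_i)=\hat v_{j'}$ for all $j\le j'\le J$.
3. Apply $\mathsf{IP}$ to $y_1,\dots,y_k$, obtaining $\hat y$. Return $\hat y$ and the point $\hat v_{\hat y}$, where $\hat v_{J+1}=0$.

Suppose all $2k$ words agree with the word of $\mathcal L$ at levels $j,\dots,J$. Then so does $\hat v$, because words with a given prefix form an interval. Hence $\hat y\le j$. By (10) and a union bound,
$$\Pr[\hat y\ge j]\le8k2^{-j}.\tag{11}$$

If $\hat y=j\le J$, then $\hat v_j=v_j(f_i)$ for some $i$ in the second group. For that $i$,
$$\mathrm{err}(\hat v_j)\le\big[f_i(v_j(f_i))-\min_{\mathcal C}f_i\big]+\big|(\mathcal L-f_i)(\hat v_j)-(\mathcal L-f_i)(\theta^*)\big|.$$
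Both terms are nonnegative, so we may bound the right side by its sum over all $i$. For each fixed $i$, the word $\hat v$ is independent of $f_i$. By (1) and (9),
$$\mathbb E[\mathrm{err}(\hat v_j)\mathbf 1_{\hat y=j}]\le k(2^{j+1}d+1)\le3kd2^j.\tag{12}$$
This also holds for $j=J+1$, because $\mathrm{err}\le\Lambda\le2^J$.

**The fallback.** Run three independent rounds, and return the point from a round with the smallest $\hat y$. By (11) and (12), its expected excess risk is at most
$$3\sum_{j\ge1}3kd2^j\,(8k2^{-j})^2=576k^3d.$$

**The full algorithm.** Let $R=\lceil3\log n\rceil$. For $i=1,\dots,R$, run Algorithm 1 on $\lfloor n/2^{i+2}\rfloor+\lfloor n/(4R)\rfloor$ fresh samples. Return the first answer other than $\perp$. If there is none, use the fallback on the remaining data.

Since $\log n\le\lambda$, the hypothesis on $n$ ensures that each run has at least $110\lambda/\epsilon$ samples, that $6k\le n/2$, and that $\Gamma\le1$. Each sample enters only one $(\epsilon,\delta)$-DP computation, so the whole algorithm is $(\epsilon,\delta)$-DP.

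By Theorem 2 and independence,
$$\mathbb E\,\mathrm{err}\le\sum_{i=1}^R20^{-(i-1)}\cdot C2^i\sqrt\Gamma+20^{-R}\cdot576k^3d.$$
The sum is $O(\sqrt\Gamma)$. For the last term, we have $20^{-R}\le n^{-8}$, $k\le n$ and $d\lambda\le n^2$. It is therefore $O(n^{-3})$, which is also $O(\sqrt\Gamma)$. ∎
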